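\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\title{Chains of Perceptrons and Nested Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rojas showed that any two disjoint finite sets of points can be separated by a chain of perceptrons in which each unit sees the input vector and the output bit of its predecessor. This paper gives a proof of a few lines: project the data onto a line, and let the incoming bit choose between two thresholds. For $m$ points the chain needs at most $\lceil m/2\rceil$ units, which is optimal in the worst case. The same kind of unit also recognizes Rojas's nested polytope regions on any bounded input space.
\end{abstract}

\section{Motivation}

Suppose that finitely many points of $\mathbb{R}^n$ have been divided into a positive class $P$ and a negative class $N$. A perceptron with weight vector $w$ and threshold $\theta$ computes the bit $[\,w\cdot x>\theta\,]$, where the bracket is 1 if the inequality holds and 0 otherwise. One such linear cut is seldom enough to tell $P$ from $N$.

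In a \emph{chain} of perceptrons, every unit reads the input $x$, and every unit after the first also reads the bit produced just before it:
$$
b_0=[\,w_0\cdot x>\theta_0\,],\qquad
b_k=[\,w_k\cdot x+s_kb_{k-1}>\theta_k\,]\quad(k=1,\ldots,r).
$$
The output is the last bit $b_r$. Rojas \cite{rojas03,rojas17} proved that these networks of width one are universal classifiers.

\medskip\noindent
\textbf{Theorem.} \emph{For any two disjoint finite sets $P,N\subset\mathbb{R}^n$, some chain of perceptrons outputs 1 on $P$ and 0 on $N$.}
\medskip

Section 2 describes the one unit we need, and Section 3 proves the theorem. Section 4, on which the proof does not depend, counts the units and treats whole regions of input space.

\section{Switching between two thresholds}

Write $t=w\cdot x$, take two numbers $\alpha<\beta$, and give the incoming bit $b$ the weight $-(\beta-\alpha)$. A perceptron with threshold $\alpha$ then tests $t>\alpha$ when $b=0$, and $t>\beta$ when $b=1$. Therefore
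\begin{equation}\label{switch}
[\,t-(\beta-\alpha)\,b>\alpha\,]=
\begin{cases}
0 & \text{if } t\le\alpha,\\
1-b & \text{if } \alpha<t\le\beta,\\
1 & \text{if } t>\beta.
\end{cases}
\end{equation}
The unit flips the incoming bit inside an interval and ignores it outside.

\section{Nested intervals}

We now prove the theorem. Choose $w$ outside the finitely many hyperplanes $w\cdot(p-q)=0$, where $p\in P$ and $q\in N$. Then $t=w\cdot x$ never takes the same value on both classes.

Label the values of $t$ on the data by their class. Add a dummy value labelled $N$ on the far left and one labelled $P$ on the far right, and put a mark midway between any two neighbouring values with different labels. A value has label $P$ exactly when an odd number of marks lie below it. In particular the total number of marks is odd, so we can number them from the middle outwards:
$$
a_{-r}<\cdots<a_{-1}<a_0<a_1<\cdots<a_r.
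$$
The chain is
\begin{equation}\label{chain}
b_0=[\,t>a_0\,],\qquad
b_k=[\,t-(a_k-a_{-k})\,b_{k-1}>a_{-k}\,]\quad(k=1,\ldots,r).
\end{equation}

We claim that $b_k$ counts, modulo 2, how many of the marks $a_{-k},\ldots,a_k$ are less than $t$. For $k=0$ this is the definition. For $k\ge1$ we read off the three cases of (\ref{switch}):
\begin{itemize}
\item If $t\le a_{-k}$, the count is 0, and $b_k=0$.
\item If $a_{-k}<t\le a_k$, the count is one more than at step $k-1$, and $b_k=1-b_{k-1}$.
\item If $t>a_k$, the count is $2k+1$, and $b_k=1$.
\end{itemize}
The claim follows by induction. Hence $b_r$ is 1 on $P$ and 0 on $N$. \hfill$\square$

\begin{figure}[htb]
\centering
\setlength{\unitlength}{1mm}
\begin{picture}(112,34)
\put(10,24){\vector(1,0){96}}
\put(109,24){\makebox(0,0){$t$}}
\multiput(26,1)(16,0){5}{\line(0,1){25}}
\put(26,30){\makebox(0,0){$a_{-2}$}}
\put(42,30){\makebox(0,0){$a_{-1}$}}
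\put(58,30){\makebox(0,0){$a_0$}}
\put(74,30){\makebox(0,0){$a_1$}}
\put(90,30){\makebox(0,0){$a_2$}}
\put(4,19){\makebox(0,0){$b_0$}}
\multiput(18,19)(16,0){3}{\makebox(0,0){0}}
\multiput(66,19)(16,0){3}{\makebox(0,0){1}}
\put(4,12){\makebox(0,0){$b_1$}}
\multiput(18,12)(16,0){2}{\makebox(0,0){0}}
\put(50,12){\makebox(0,0){\textbf{1}}}
\put(66,12){\makebox(0,0){\textbf{0}}}
\multiput(82,12)(16,0){2}{\makebox(0,0){1}}
\put(4,5){\makebox(0,0){$b_2$}}
\put(18,5){\makebox(0,0){0}}
\multiput(34,5)(32,0){2}{\makebox(0,0){\textbf{1}}}
\multiput(50,5)(32,0){2}{\makebox(0,0){\textbf{0}}}
\put(98,5){\makebox(0,0){1}}
\end{picture}
\caption{Three units take care of five marks. Flipped bits are in bold.\label{bits}}
\end{figure}

Fig.~\ref{bits} shows how the alternating pattern spreads from the middle. As an example, take XOR with $t=x_1+x_2$ and marks $\frac12,\frac32,\frac52$. Then (\ref{chain}) is the familiar network $b_0=[\,t>\frac32\,]$, $b_1=[\,t-2b_0>\frac12\,]$.

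\section{Chain length and polytope regions}

The construction is as short as a general one can be. \emph{For $m\ge1$ data points, $\lceil m/2\rceil$ units always suffice, and in every dimension some data sets of size $m$ need that many.}

With the two dummies there are at most $m+1$ gaps in which to put a mark. If there are $m+1$ marks, the data labels read $P,N,\ldots,P,N$, and replacing $w$ by $-w$ leaves only $m-1$ marks. So we may assume $2r+1\le m$, and the chain has $r+1\le\lceil m/2\rceil$ units.

For the lower bound, place $m$ points along a line with alternating labels, and consider any chain. Its first bit changes at most once along the line. For $k\ge1$, the quantity $w_k\cdot x$ is monotone along the line. The points therefore fall into three consecutive blocks, possibly empty, according to whether $w_k\cdot x$ exceeds neither, one, or both of $\theta_k$ and $\theta_k-s_k$. The bit $b_k$ is constant on each outer block. On the middle block it equals $b_{k-1}$ throughout or $1-b_{k-1}$ throughout. Each further unit thus adds at most two changes, and $L$ units produce at most $2L-1$. The labels change $m-1$ times, so $L\ge m/2$.

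Rojas's argument also gives a statement about regions, which we recover from (\ref{switch}). \emph{Let $A\subset\mathbb{R}^n$ be bounded, and let $R_1\supseteq\cdots\supseteq R_\ell$ be convex polytopes, each an intersection of finitely many closed half-spaces. Then some chain outputs 1 at exactly those points of $A$ which lie in}
$$
R_1\setminus\bigl(R_2\setminus(\cdots\setminus R_\ell)\bigr).
$$

Call $C\subseteq A$ recognizable if some chain outputs 1 on $C$ and 0 on $A\setminus C$. Given such a chain and a set $H=\{x:w\cdot x\le\beta\}$, append the unit (\ref{switch}), with $\alpha<\beta$ chosen below all values of $w\cdot x$ on $A$. The first case of (\ref{switch}) never occurs on $A$, so the longer chain recognizes $A\setminus(C\cap H)$. Taking $w=0$ and $\beta=0$ shows that recognizable sets are closed under complement in $A$. They are therefore also closed under intersection with closed half-spaces. Consequently, if $C$ is recognizable and $R$ is a polytope, then $R\cap(A\setminus C)$ is recognizable. Start from the empty set, which the constant unit $[\,0>0\,]$ recognizes, and apply this to $R_\ell,\ldots,R_1$ in turn.

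\section{Discussion}

The proof in \cite{rojas17} first builds a module for testing a polytope, out of rescaled cuts, a dominating weight and an inverter. It then takes convex hulls of the two classes alternately, a process which must be seen to terminate, and joins one module for each hull. Rojas later gave a second proof, presented as a simpler one \cite{rojas25}. It encloses one class in several polytopes and converts the resulting disjunction of conjunctions into a network with one gate per layer and skip connections. That proof keeps the polytope modules, the dominating weight and the inverters.

Section 3 needs none of these devices. It chooses one direction, and every other parameter is a mark or a difference of two marks. The chain can also be much shorter. For $P=\{\pm e_1,\ldots,\pm e_n\}$ and $N=\{0\}$, the first hull in \cite{rojas17} has $2^n$ facets, each with its own unit, whereas (\ref{chain}) with $w=(1,\ldots,1)$ has two units. The argument for regions in Section 4, on the other hand, is Rojas's inside-out construction in condensed form, and the idea there is his.

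The architecture itself goes back to the ``tower'' algorithm of Gallant \cite{gallant} and Nadal \cite{nadal}. Its convergence proof for Boolean inputs cuts off one misclassified vertex of the cube with each new unit, and the extension to real inputs in \cite{parekh} supplies $\|x\|^2$ as an extra coordinate. Successive cuts of this kind also underlie threshold decision lists \cite{anthony}. To build a chain in this way one must find a new cut at each step, orient it according to the label, and scale it so that the other points are undisturbed. The closed formula (\ref{chain}) replaces those steps.

Several ingredients used here are borrowed. Projecting the data onto a line is a standard first step in memorization results, for example \cite{vardi}. A bit which alternates as one weighted sum crosses several thresholds is a multiple threshold element \cite{bohossian}. Counting changes along a line is a standard source of lower bounds \cite{telgarsky}, and it is applied to threshold networks with skip connections in \cite{kong}. I also recall that towers of about $n/2$ units for $n$-bit parity appear in the literature on the tower algorithm. This corresponds to $t=x_1+\cdots+x_n$ above. I have not compared the weights, and I do not claim the unit (\ref{switch}) as new. The observation offered here is that this unit, applied to nested intervals, already proves universality for arbitrary finite real data, with the optimal worst-case length.

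\begin{thebibliography}{99}
\bibitem{rojas03} R. Rojas, ``Networks of Width One are Universal Classifiers'', \emph{Proceedings of the International Joint Conference on Neural Networks}, Portland, OR, 2003.
\bibitem{rojas17} R. Rojas, ``Deepest Neural Networks'', arXiv:1707.02617, 2017.
\bibitem{rojas25} R. Rojas, ``Deep One-Gate per Layer Networks with Skip Connections are Universal Classifiers'', arXiv:2511.05552, 2025.
\bibitem{gallant} S. I. Gallant, ``Perceptron-Based Learning Algorithms'', \emph{IEEE Transactions on Neural Networks} 1, 1990, 179--191.
\bibitem{nadal} J.-P. Nadal, ``Study of a Growth Algorithm for a Feedforward Network'', \emph{International Journal of Neural Systems} 1, 1989, 55--59.
\bibitem{parekh} R. Parekh, J. Yang, V. Honavar, ``Constructive Neural-Network Learning Algorithms for Pattern Classification'', \emph{IEEE Transactions on Neural Networks} 11, 2000, 436--451.
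\bibitem{anthony} M. Anthony, ``Generalization Error Bounds for Threshold Decision Lists'', \emph{Journal of Machine Learning Research} 5, 2004, 189--217.
\bibitem{vardi} G. Vardi, G. Yehudai, O. Shamir, ``On the Optimal Memorization Power of ReLU Neural Networks'', arXiv:2110.03187, 2021.
\bibitem{bohossian} V. Bohossian, J. Bruck, ``Multiple Threshold Neural Logic'', \emph{Advances in Neural Information Processing Systems} 10, 1997.
\bibitem{telgarsky} M. Telgarsky, ``Representation Benefits of Deep Feedforward Networks'', arXiv:1509.08101, 2015.
\bibitem{kong} I. Kong, J. Chen, S. Langer, J. Schmidt-Hieber, ``On the Expressivity of Deep Heaviside Networks'', arXiv:2505.00110, 2025.
\end{thebibliography}

\end{document}
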